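# A limit law for greedy edge counts and the degree of relevance in k high-dimensional samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distribution-free edge-count tests, and the relevance analysis built on them, use a greedy Hamiltonian path through the pooled data. We find the first-order limit of all its edge counts when the total size $N$ diverges and the dimension grows faster than every power of $\log N$. We assume a fixed number of samples of comparable sizes, and observations built from independent light-tailed components, with nondegenerate norms and inner products. This covers $\gamma$-norm costs with independent coordinates, and the Euclidean cost for normal samples with arbitrary well-conditioned covariances. The distances between the samples are unrestricted. The limit is an integral of Sinkhorn scalings of one explicit matrix, and it is a high-dimensional counterpart of the Henze–Penrose formula. It gives a necessary and sufficient condition for two samples to share $o(N)$ edges, and shows that a third sample can reverse the sign of a pairwise $z$-score. It also identifies a degree of relevance that is free of the other samples, which we estimate consistently from the order in which the edges are selected.

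## 1 Introduction

When several groups are measured on thousands of variables, it is rarely enough to learn that they are not all alike. Two data sets studied by Shi (2021) illustrate this.

**Tumor data:** 801 expression profiles of dimension 20,531 belong to five tumor types. The question is which types are close.

**Imaging data:** 120 brain images are taken before, during and after a stimulus. The question is which periods resemble each other.

Shi (2021) addresses such questions with a single short path through the pooled observations, built by the greedy algorithm of Biswas et al. (2014). The edges joining each pair of samples are counted, and the standardized counts are read as degrees of relevance, in the spirit of Tukey's pairwise comparisons.

### 1.1 Problems

To read a count in this way, we must know what it estimates when the samples differ. In growing dimension, two extremes are understood. If all samples have the same distribution, the labels along the path are in random order. If the samples are very far apart, almost no edges join them, and the $z$-scores reflect only the sample sizes. For instance, the least relevant pair of tumor types in Shi (2021) has $z=-13.62$, while a count of zero would give about $-13.7$.

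Degrees of relevance are informative between these extremes. There the selected edges come from the far tail of a dependent array of costs, and each selection depends on all earlier ones. We ask what the counts converge to, which features of the distributions enter the limit, and whether a pairwise measure can be recovered from them.

### 1.2 Literature review

In fixed dimension, Henze and Penrose (1999) proved that the proportion of between-sample edges in the minimum spanning tree tends to
$$2\int \frac{p_1f_1\,p_2f_2}{p_1f_1+p_2f_2},\tag{1}$$
where $p_1,p_2$ are the sample proportions and $f_1,f_2$ the densities. Arias-Castro and Pelletier (2016) obtained the corresponding limit for matchings, and Ghoshal et al. (2026) obtained it for the greedy path. These proofs use the fact that most edges are short, which fails in high dimension. Local alternatives for nearest-neighbor graphs are studied by Bhattacharya (2020) and Chen (2026).

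For paths in high dimension, Biswas et al. (2014) keep $N$ fixed, and Shi (2021) allows $N=o(\sqrt d)$. Ghosh et al. (2026) allow $\log N=o(d)$ for Hamiltonian cycles when the squared mean distance or the trace difference is of order $d$. For fixed $N$ they need only a squared mean distance much larger than $\sqrt d$. Ghoshal et al. (2026) obtain minimax rates for mean and scale changes, again for fixed $N$. These results concern detection or almost complete separation. We know of no limit formula for the intermediate range.

We use several ideas from other areas. Matrix scaling goes back to Sinkhorn (1964). Product-form match frequencies arise from extreme-value noise in models of matching markets (Dagsvik, 2000; Choo and Siow, 2006; Menzel, 2015). The tendency of points of small norm to attract edges is known as hubness (Radovanović et al., 2010). Our tracking of a greedy algorithm through its drift follows Wormald (1995), and our estimator is stratified in the manner of Mantel and Haenszel (1959).

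### 1.3 Contributions

Our results hold under conditions A1–A5 below. They require comparable sample sizes, $\log d/\log\log N\to\infty$, and independent, light-tailed, nondegenerate components.

1. We determine every edge count of the greedy path up to $o_p(N)$, at every stage of the algorithm (Theorem 1).
2. We define a degree of relevance $\rho_{ab}\in[0,1]$ that depends only on two distributions, the cost and $N$. We estimate it from the pooled path and obtain pairwise comparisons with finite-sample familywise error control (Theorem 2).
3. We characterize when two samples share $o_p(N)$ edges and when all counts stay at their null values to first order (Theorem 3). We also show that the weighted sum test of Shi (2021) can have vanishing power against well-separated samples.

The samples are $G_1,\dots,G_k$, with sizes $n_a$ and proportions $p_a=n_a/N$. For a nonnegative vector $q$ we write $|q|=\sum_aq_a$, and $\|\cdot\|_F$ is the Hilbert–Schmidt norm. Throughout,
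$$\beta=\sqrt{2\log N}.$$
The dimension and all distributions may depend on $N$.

Section 2 gives the limit law and the relevance analysis. Section 3 treats power, and Section 4 is a discussion. The proofs are in the Appendix.

## 2 Edge-count statistics

The greedy algorithm examines the pairs of observations in increasing order of cost. It selects a pair unless this would create a cycle or a vertex of degree three. The result is a Hamiltonian path. Let $S_{ab}$ be the number of its edges with one end in $G_a$ and the other in $G_b$.

Under the permutation null distribution and for $a\ne b$, Lemma 1 of Shi (2021) gives
$$\mathrm E_0S_{ab}=2Np_ap_b,\qquad \mathrm{Var}_0S_{ab}=2Np_ap_b(1-p_a-p_b+2p_ap_b)+O(1).\tag{2}$$
The $z$-score is $z_{ab}=(S_{ab}-\mathrm E_0S_{ab})/\sqrt{\mathrm{Var}_0S_{ab}}$.

### 2.1 Costs and assumptions

The path depends only on the order of the costs. We take the cost to be a strictly increasing function of
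$$D_{ij}=\|\Phi(X_i)-\Phi(X_j)\|^2+w(X_i)+w(X_j),$$
where $\Phi$ maps into a separable Hilbert space and $w$ is real-valued. For $i\in G_a$, let $\mu_a$ and $\Sigma_a$ be the mean and covariance operator of $\Phi(X_i)$, and put
$$Y_i=\Phi(X_i)-\mu_a,\qquad s_{ab}=\sqrt{\mathrm{tr}(\Sigma_a\Sigma_b)},\qquad R_i=\|Y_i\|^2+w(X_i)-\beta s_{aa}.$$
We call $R_i$ the *radius* of observation $i$, and write $\bar R_a$ for its mean. We assume the following for a fixed constant $C_0$.

- **A1.** The number $k$ is fixed, $N\to\infty$, $p_a\ge1/C_0$, and $\log d/\log\log N\to\infty$. The observations are independent and are identically distributed within samples. The $D_{ij}$ are almost surely distinct.
- **A2.** For $i\in G_a$ we have $Y_i=\Gamma_a\zeta_i$, where $\Gamma_a$ is a linear operator of norm at most $C_0$, and $\zeta_i=(\zeta_{i1},\dots,\zeta_{id})$ has independent centered components in separable Hilbert spaces.
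- **A3.** For $i\in G_a$ we have $R_i-\bar R_a=\sum_{m=1}^d\chi_{am}(\zeta_{im})$, with centered terms.
- **A4.** For every $p\ge1$, the $L^p$ norms of $\|\zeta_{im}\|$ and $\chi_{am}(\zeta_{im})$ are at most $(C_0p)^{C_0}$.
- **A5.** $s_{aa}^2\ge d/C_0$ and $\mathrm{Var}(R_i)\ge d/C_0$.

Condition A1 allows $N=o(\sqrt d)$, and also allows $N$ to be any power of $d$. There are three main examples.

*The $\gamma$-norm, $0<\gamma\le2$.* By Schoenberg (1938), $|x-y|^\gamma=\|\phi(x)-\phi(y)\|^2$ for a Hilbert-valued map $\phi$. Apply $\phi$ to each coordinate and take $w=0$. Then A2–A4 hold for independent coordinates with uniformly subexponential tails about their means. Condition A5 holds, for example, if $\gamma\ge1$ and the coordinates in each sample share a fixed continuous law.

*The Euclidean cost for normal samples.* Take $\Phi(x)=x$ and $w=0$. If the eigenvalues of each $\Sigma_a$ are bounded away from $0$ and $\infty$, diagonalizing each $\Sigma_a$ separately verifies A2–A5. The means are arbitrary and the covariances need not commute.

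*The difference cost of Shi (2021).* Take $\Phi(x)=x$ and $w(x)=\sum_m(x_{m+1}-x_m)^2$. Consider normal samples as above whose mean vectors have equal components. Diagonalizing the quadratic form $R_i$ in the standardized observation verifies A2–A5.

### 2.2 The limit law

**Lemma 1.** *Let $K$ be a symmetric $k\times k$ matrix with entries in $[0,1]$ and unit diagonal, and let $q\in[0,\infty)^k$. There is a unique $u\in[0,\infty)^k$ such that*
$$\pi_{ab}(K,q)=K_{ab}u_au_b$$
*has row sums $q_a$. The vector $u$ is continuous in $(K,q)$, the matrix $\pi$ is homogeneous of degree one in $q$, and $q_a/\sqrt{k|q|}\le u_a\le\sqrt{q_a}$ when $q\neq0$.*

The matrix $\pi(K,q)$ is the Sinkhorn scaling of $K$ to the margins $q$. We apply it with
$$K_{ab}=e^{-\Delta_{ab}},\qquad \Delta_{ab}=\frac{\beta\|\mu_a-\mu_b\|^2+\beta^2(s_{aa}+s_{bb}-2s_{ab})}{s_{aa}+s_{bb}}.\tag{3}$$
We have $|s_{aa}-s_{bb}|\le\|\Sigma_a-\Sigma_b\|_F$ and
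$$s_{aa}+s_{bb}-2s_{ab}=\frac{2\|\Sigma_a-\Sigma_b\|_F^2-(s_{aa}-s_{bb})^2}{s_{aa}+s_{bb}+2s_{ab}}.\tag{4}$$
Hence $\Delta_{ab}\ge0$, and
$$\Delta_{ab}\asymp\sqrt{\frac{\log N}{d}}\,\|\mu_a-\mu_b\|^2+\frac{\log N}{d}\,\|\Sigma_a-\Sigma_b\|_F^2.\tag{5}$$

Let $f_a$ be the normal density with the mean and variance of $R_i$, $i\in G_a$, and put $q_a(r)=p_af_a(r)$. Let $S_{ab}(r)$ count those edges in $S_{ab}$ for which $D_{ij}\le2r$.

**Theorem 1.** *Under A1–A5, for all $a$ and $b$,*
$$\sup_{r\le\infty}\left|\frac{S_{ab}(r)}N-(2-1_{\{a=b\}})\int_{-\infty}^r\pi_{ab}\{K,q(x)\}\,dx\right|\to0\quad\text{in probability.}$$

For two samples the scaling solves a quadratic equation, and
$$\frac{S_{12}}N=\int\frac{4K_{12}\,q_1q_2}{K_{12}(q_1+q_2)+\sqrt{K_{12}^2(q_1-q_2)^2+4q_1q_2}}+o_p(1).$$
At $K_{12}=1$ this is formula (1) applied to the radii.

The mechanism is as follows. The algorithm sweeps through the observations in order of radius, working on about $N/\beta$ of them at a time. If it uses one sample too quickly, the remaining points of that sample have larger radii and attract fewer edges. This feedback performs the matrix scaling, and it settles much faster than the sweep advances.

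**Example 1.** For two samples of equal size from $N_d(\mu_1,\mathbb I)$ and $N_d(\mu_2,\mathbb I)$, with the Euclidean cost,
$$\frac{S_{12}}N=\frac1{1+\exp\{\|\mu_1-\mu_2\|^2\sqrt{(\log N)/(2d)}\}}+o_p(1).$$

### 2.3 Relevance analysis

The scaling involves all the samples, so a $z$-score is not a property of its pair.

**Example 2.** In Example 1, let $K_{12}\to K\in(1/2,1)$. Then $z_{12}\to-\infty$. Now add a third normal sample, with the same size and covariance, such that $\Delta_{13},\Delta_{23}\to\infty$. Theorem 1 gives $S_{12}/N\to2K/\{3(1+K)\}$, which exceeds the null value $2/9$. Thus $z_{12}\to+\infty$ for the same two samples.

Theorem 1 suggests defining the *degree of relevance* by
$$\rho_{ab}=K_{ab}\int\sqrt{f_af_b}.$$
It involves neither the proportions nor the other samples.

At each radius, $\pi_{ab}/\sqrt{\pi_{aa}\pi_{bb}}=K_{ab}$. Pooling over radii distorts this ratio, as in Simpson's paradox, so we stratify. Split the edges, in their order of selection, into $B$ consecutive blocks whose sizes are as equal as possible. In block $j$, let $S_{ab}^{(j)}$ be the edge counts and $e_a^{(j)}$ the number of edge ends in $G_a$. For $a\neq b$ define
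$$\hat K_{ab}=\min\Bigg\{1,\frac{S_{ab}}{2\sum_j\sqrt{S^{(j)}_{aa}S^{(j)}_{bb}}}\Bigg\},\qquad \hat\rho_{ab}=\hat K_{ab}\,\frac{\sum_j\sqrt{e_a^{(j)}e_b^{(j)}}}{2\sqrt{n_an_b}},$$
with $\hat K_{ab}=1$ if its denominator vanishes.

For a test, keep the path and the order of its edges fixed, and permute the labels within $G_a\cup G_b$ only. Declare the pair different if the lower-tail permutation $p$-value of $\hat\rho_{ab}$ is at most $\alpha/\binom k2$.

**Theorem 2.** *Assume A1–A5, and let $B=B_N\to\infty$ sufficiently slowly.*

*(a) For every pair, $\hat\rho_{ab}-\rho_{ab}\to0$ in probability.*

*(b) For every $N$, the probability of declaring any two identically distributed samples different is at most $\alpha$. Every pair with $\limsup\rho_{ab}<1$ is declared different with probability tending to one.*

## 3 Power

The two ends of the scale $\rho_{ab}\in[0,1]$ correspond exactly to the two extremes of Section 1.1.

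**Theorem 3.** *Assume A1–A5.*

*(a) For $a\ne b$, $S_{ab}=o_p(N)$ if and only if $\rho_{ab}\to0$. Equivalently,*
$$\sqrt{\frac{\log N}{d}}\,\|\mu_a-\mu_b\|^2+\frac{\log N}{d}\,\|\Sigma_a-\Sigma_b\|_F^2+\frac{(\bar R_a-\bar R_b)^2}{d}\to\infty.$$

*(b) All $z_{ab}$ are $o_p(\sqrt N)$ if and only if all $\rho_{ab}\to1$. If $\limsup\min_{a<b}\rho_{ab}<1$, then for some $c>0$ we have $\min_{a<b}z_{ab}\le-c\sqrt N$ with probability tending to one. In that case the test based on the minimum $z$-score has power tending to one.*

Part (a) concerns a weaker form of separation than the bounded counts in earlier work. It gives the exact threshold for that form, and it includes covariance differences that leave the expected squared distances unchanged.

**Example 3.** Case 2 of Shi (2021) compares centered normal samples with covariances $0.2^{|i-j|}$ and $0.4^{|i-j|}$. With $\phi_1=0.2$ and $\phi_2=0.4$, we have $s_{ab}^2/d\to(1+\phi_a\phi_b)/(1-\phi_a\phi_b)$. Hence $K_{12}=N^{-c+o(1)}$ with $c\approx0.044$.

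The Euclidean path therefore separates these samples as $N$ grows, although their means and variances agree. The exponent is small and does not improve with $d$. The difference cost has the same $K_{12}$, but it makes $\bar R_1-\bar R_2\sim0.4d$, so $\rho_{12}$ is exponentially small in $d$. This is consistent with the advantage of that cost in Shi's simulations.

The weighted sum test, with the recommended weights $(\mathrm{Var}_0S_{ab})^{-1/2}$, rejects for small $\sum_{a<b}z_{ab}$. It does not share the guarantee in part (b).

**Example 4.** Let $G_1,G_2$ follow $N_d(\mathbf 0,\mathbb I)$ and $G_3,G_4$ follow $N_d(\mathbf 1,\mathbb I)$, with proportions $(0.01,0.01,0.49,0.49)$ and the Euclidean cost. By Theorem 1, $S_{12}/N\to0.01$ and $S_{34}/N\to0.49$, while the other between-sample counts are $o_p(N)$.

By (2), the limits of $z_{ab}/\sqrt N$ are about $0.700$ for the pair $(1,2)$, $0.020$ for $(3,4)$, and $-0.139$ for each of the other four pairs. Their sum is positive, so the power tends to zero. The assertion about this statistic in Theorem 4 of Shi (2021) therefore needs an additional condition.

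## 4 Discussion

Under A1–A5, the first-order edge counts depend on the distributions through two objects: the matrix $K$ and the laws of the radii. The order of selection separates these two effects, so a pairwise analysis needs no further path.

The results have several limits. They concern the greedy path used in practice, not the exact shortest path. They exclude strongly spiked covariances, data rescaled to constant norm, and dimensions bounded by a power of $\log N$. We prove no rate of convergence, and we expect it to be slow because the argument uses $\sqrt{\log N}\to\infty$. For the same reason, Theorem 2 gives no explicit choice of $B$. Confidence intervals for $\rho_{ab}$ would require a second-order theory.

## 5 Appendix

Constants $C$ may change from line to line. An event is *overwhelming* if it fails with probability $O(N^{-t})$ for every $t$. The letter $L$ denotes a quantity bounded by a fixed power of $\log(Nd)$, so $L=d^{o(1)}$ by A1.

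The *level* of the algorithm is the value of $D_{ij}$ that it has reached. A vertex is *open* while its degree is less than two, and *closed* afterwards. For $i\in G_a$ and $j\in G_b$,
$$D_{ij}=R_i+R_j+\frac{s_{aa}+s_{bb}}\beta\Delta_{ab}+2\{\beta s_{ab}-\langle Y_i,Y_j\rangle\}+2\langle\mu_a-\mu_b,Y_i-Y_j\rangle.\tag{6}$$
By A2–A4, $\|\Sigma_a\|\le C$, $s_{ab}^2\le Cd$ and $\mathrm{Var}(R_i)\le Cd$.

### 5.1 Proof of Lemma 1

The equations are $u_a(Ku)_a=q_a$. Since $(Ku)_a\ge u_a$, they imply $u_a\le\sqrt{q_a}$. Then $(Ku)_a\le\sqrt{k|q|}$, which gives the lower bound.

On the support of $q$ put $u_a=e^{t_a}$. The equations say that $t$ is a critical point of
$$\tfrac12\sum_{a,b} K_{ab}e^{t_a+t_b}-\sum_a q_at_a.$$
This function is strictly convex and coercive because $K_{aa}=1$. This proves existence and uniqueness. Homogeneity follows from uniqueness, and continuity from uniqueness and local boundedness. ∎

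### 5.2 One row of the cost matrix

We use the following form of Theorem 1.1 of Zaitsev (1987). A sum of independent centered vectors in $\mathbb R^r$, each of norm at most $\tau$, can be coupled with a centered normal vector of the same covariance so that their distance exceeds a given $\lambda$ with probability at most $c_1\exp\{-\lambda/(c_2\tau)\}$. The constants depend only on $r$.

**Lemma 2.** *There is a property of sets of observations, called regularity, which passes to subsets and holds for the pooled sample with overwhelming probability, with the following consequences. If $U$ is regular, then $|\langle\mu_a-\mu_b,Y_j\rangle|\le L\|\mu_a-\mu_b\|$ for all $j\in U$ and all $a,b$.*

*Further, fix $r\ge0$, and let $i\in G_a\setminus U$ and $j_1,\dots,j_r\in U$ be distinct, with $j_l\in G_{b_l}$. Given the observations in a regular set $U$, the vector*
$$(R_i,\langle Y_i,Y_{j_1}\rangle,\dots,\langle Y_i,Y_{j_r}\rangle)$$
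*can be coupled with independent variables of laws $f_a,N(0,s^2_{ab_1}),\dots,N(0,s^2_{ab_r})$ so that, with overwhelming probability, all coordinates differ by at most $d^{1/3}$. The bounds are uniform.*

*Proof.* Let $p=\lceil\log^2(Nd)\rceil$. For martingale differences $\xi_m$, Burkholder's inequality gives $\|\sum\xi_m\|_p\le p(\sum\|\xi_m\|_p^2)^{1/2}$. Hence $\|\langle v,\zeta_j\rangle\|_p\le L\|v\|$ for deterministic $v$. By conditioning, for $i\neq j$ and $j\ne l$,
$$\|\langle\Gamma_a\zeta_{im},Y_j\rangle\|_p\le L,\qquad \|\langle Y_j,\Sigma_aY_l\rangle\|_p\le L\sqrt d.$$
Here a component is identified with the vector whose other components vanish.

For a self-adjoint $A$ of bounded norm, the martingale differences of $\langle\zeta_j,A\zeta_j\rangle$ are the centered diagonal terms plus $2\langle A\zeta_{jm},\sum_{m'<m}\zeta_{jm'}\rangle$. Each has $L^p$ norm at most $L$. Thus, for $j\in G_b$,
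$$\|\langle Y_j,\Sigma_aY_j\rangle-s_{ab}^2\|_p\le L\sqrt d.$$
Finally, $v_a=\mathrm E\{(R_i-\bar R_a)Y_i\}$ has norm at most $C\sqrt d$, so $\|\langle v_a,Y_j\rangle\|_p\le L\sqrt d$.

Call $U$ regular if, for all $a,b,m$ and all distinct $j,l\in U$:

- $|\langle\mu_a-\mu_b,Y_j\rangle|\le L\|\mu_a-\mu_b\|$;
- $\langle Y_j,\Sigma_aY_l\rangle$, $\langle v_a,Y_j\rangle$ and the centered version of $\langle Y_j,\Sigma_aY_j\rangle$ are at most $L\sqrt d$ in absolute value;
- for an independent observation $i$ from sample $a$, the conditional $L^p$ norm of $\langle\Gamma_a\zeta_{im},Y_j\rangle$ given $Y_j$ is at most $L$.

After enlarging $L$, each requirement fails with probability at most $e^{-p}$ by Markov's inequality. So the pooled sample is regular with overwhelming probability.

Given a regular $U$, the centered vector in the lemma is a sum of $d$ independent centered terms, each of $L^p$ norm at most $L$. Truncating these terms at $eL$ changes the sum with probability at most $de^{-p}$, and changes its mean and covariance by $o(1)$. Recenter and apply Zaitsev's theorem with $\lambda=d^{1/4}$.

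The resulting covariance is within $L\sqrt d$ of the required diagonal matrix. Their square roots therefore differ by at most $Ld^{1/4}$. Applying both square roots to one standard normal vector completes the coupling. ∎

### 5.3 The algorithm sweeps through the radii

Put $H=C_1\sqrt d\,(\log\beta)/\beta$, for a sufficiently large constant $C_1$.

**Lemma 3.** *All but $o_p(N)$ vertices $i$ are closed by level $2R_i+H$. All but $o_p(N)$ selected edges $ij$, with $i\in G_a$ and $j\in G_b$, satisfy*
$$|R_i-R_j|+|D_{ij}-2R_i|+\sqrt d\,\Delta_{ab}/\beta\le CH.$$

*Proof.* Call $i,j\in G_a$ linked if $\langle Y_i,Y_j\rangle\ge s_{aa}\{\beta-8(\log\beta)/\beta\}$. The corresponding normal tail probability is $p_0\asymp\beta^7/N$. Let $n_0=\lceil N/\beta^2\rceil$.

Given a regular set $U\subset G_a$ of size $n_0$, another vertex of $G_a$ is linked to $r$ specified members with probability $p_0^r\{1+O(\beta d^{-1/6})\}+O(N^{-3})$, for $r=1,2$. This follows from Lemma 2. By Chebyshev's inequality, it is linked to no member with probability at most $C\beta^{-5}$. These events are conditionally independent for different vertices. Hence the probability that the sample is regular and that $G_a$ contains two disjoint sets of size $n_0$ with no link between them is at most
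$$(eN/n_0)^{2n_0}(C\beta^{-5})^{n_0}\le(C/\beta)^{n_0}\to0.$$
We may thus assume that any $2n_0$ vertices of $G_a$ contain a linked pair.

Suppose that $4n_0$ vertices of $G_a$ with radii in $[r,r+\sqrt d/\beta)$ are open at level $2r+H$. A component has at most two open vertices, so $2n_0$ of them lie in distinct components. By (6), a linked pair among these has cost below $2r+H$. That pair would have been selected, which is a contradiction.

All but $o_p(N)$ radii in $G_a$ lie within $\sqrt{\beta d}$ of $\bar R_a$. This range is covered by $O(\beta^{3/2})$ such intervals. Since $\beta^{3/2}n_0=o(N)$, the first claim follows.

By Lemma 2, the expected number of pairs with $\langle Y_i,Y_j\rangle>\beta s_{ab}+d^{1/3}$ is $O(N/\beta)$. For a regular sample, the last term of (6) is at most $\|\mu_a-\mu_b\|^2/2+8L^2$ in absolute value. So all but $o_p(N)$ selected edges satisfy
$$R_i+R_j+\frac{s_{aa}+s_{bb}}{2\beta}\Delta_{ab}-H\le D_{ij}\le2\min(R_i,R_j)+H.$$
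This gives the second claim. ∎

### 5.4 Selection rates

Call a set $\mathcal C$ of samples *isolated* if $\Delta_{ab}=O(\log\beta)$ for $a,b\in\mathcal C$, and only $o_p(N)$ edges join these samples to the others. Fix such a set. Let $s=s_{aa}$ for one of its members, and put
$$\varepsilon=2s/\beta,\qquad W=H/\varepsilon+1,\qquad\delta=\beta^{-5}e^{-2W},\qquad\kappa=(\sqrt{2\pi}\,N\beta)^{-1}.$$
Then $W=O(\log\beta)$ and $\delta\ge\beta^{-C}$. From now on, levels are measured by $c_{ij}=D_{ij}/\varepsilon$. Let $y_i$ be $R_i/\varepsilon$ rounded down to the grid $\delta\mathbb Z$.

By (5), for $a,b\in\mathcal C$ we have $s_{ab}/s=1+O(\sqrt{\log\beta}/\beta)$. Also, the last term of (6) is at most $d^{1/3}$ with overwhelming probability. In the coupling of Lemma 2, $(D_{ij}-R_i-R_j)/\varepsilon$ is therefore within $O(\beta d^{-1/6})=o(\delta)$ of
$$\frac{s_{aa}+s_{bb}}{2s}\Delta_{ab}+\beta\frac{s_{ab}}s(\beta-Z_j).$$
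The $Z_j$ are standard normal, and are independent of each other and of the normal variable coupled to $R_i$. Uniformly for $|u|\le W+3$, both the density and the distribution function of this variable at $u$ equal
$$\{1+o(1)\}\,\kappa K_{ab}e^u.\tag{7}$$

Divide the levels into *cells* $[t,t+\delta)$, $t\in\delta\mathbb Z$, and write $\partial F(t)=F(t+\delta)-F(t)$. Let $I_{ij}(t)$ indicate that $ij$ is selected in cell $t$. Let $\mathcal F_t$ be generated by the $y_j$ and by the sets of edges selected in each earlier cell.

A vertex $j$ from a sample in $\mathcal C$ is *active* in cell $t$ if it is open at the start of the cell and $t\le2y_j+W$. Other vertices are never active. For $a,b\in\mathcal C$, $i\in G_a$ and $j\in G_b$, define
$$\lambda_{ij}(t)=\delta\kappa K_{ab}e^{t-y_i-y_j},\qquad Q_b(t)=\sum_{j\in G_b\text{ active}}e^{-y_j},$$
$$A_a(t)=\sum_{t'<t}\delta\kappa e^{t'}\{KQ(t')\}_a,\qquad\Lambda_i(t)=e^{-y_i}A_a(t).$$
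Thus $\partial\Lambda_i(t)=\sum_{j\text{ active}}\lambda_{ij}(t)$, where $j=i$ is allowed. Since $Q$ is nonincreasing,
$$A_a(t+\delta)\le e^\delta A_a(t).\tag{8}$$

Fix $M\ge1$. Call $i$ *live* if it is active and $\Lambda_i(t)\le M$. By (8), over the cells in which $i$ is live, each $\partial\Lambda_i$ is at most $2\delta M$, and their sum is at most $2M$.

**Lemma 4.** *Uniformly over vertices $i$ of $\mathcal C$ and $\mathcal F_t$-measurable weights $|\varphi_j(t)|\le1$,*
$$\mathrm E\sum_{t:\,i\text{ live}}\ \sum_{j\text{ active}}\varphi_j(t)\{I_{ij}(t)-\lambda_{ij}(t)\}\to0.\tag{9}$$
*The probability that $i$ receives two edges in one cell in which it is live also tends to zero.*

*Proof.* The sum is bounded by $2+2M$, so events of probability $o(1)$ may be ignored. By Lemma 3, isolation, and exchangeability within samples, $i$ is joined to an inactive vertex with probability $o(1)$. We may therefore alter the algorithm so that it refuses such edges at $i$.

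Let $i\in G_a$. Condition on the other observations, assumed regular, and on $y_i$, assumed within $\beta^{5/4}$ of $\bar R_a/\varepsilon$. Each such value of $y_i$ has probability at least $1/N$. All estimates below are uniform in these data.

*The possible histories.* Until $i$ receives an edge, the algorithm treats the other vertices as if $i$ were absent. Suppose that its first edge is $ij$. Until its second edge, the other vertices evolve as in the algorithm without $i$ in which $j$ is allowed only one edge from the start. This is so because $j$ had at most one edge before $ij$, and a pendant vertex creates no cycle.

In particular, the exact cost of $ij$ is irrelevant. While $i$ is open, the history in $\mathcal F_t$ is determined by the partner and the cell of its first edge, if there is one.

*An ideal experiment.* Go through the cells in order and build the history by these rules. In each cell in which $i$ is live, choose the active vertex $j$ as a partner with probability $\lambda_{ij}(t)$, and choose nobody with the remaining probability. Call an active $j$ *unsafe* in cell $t$ if any of the following holds:

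1. $t<y_i+y_j$;
2. $j$ would end the cell closed, if $i$ received no edge in that cell;
3. $j$ would end the cell open and in the component of $i$, if $i$ received no edge in that cell.

Stop the experiment if an unsafe vertex is chosen. The stopped sum in (9) has mean zero in this experiment.

We bound the total rate of unsafe choices along any history. Type 1 contributes at most $N\kappa=O(1/\beta)$. A vertex is of type 2 in at most three cells, since it does close unless $i$ receives an edge in that cell. It was active in all earlier cells, and $\lambda_{ij}(t)\le\delta\sum_{t'\le t}\lambda_{ij}(t')$. So type 2 contributes at most $6\delta M$.

Each cell has at most two vertices of type 3, and they satisfy $y_j\ge(t-W)/2$. Summing over $t\le2y_i+W$ gives a contribution $O(\kappa e^W)$. Hence, with probability $1-o(1)$, all choices are safe.

*Comparison.* Fix an outcome with only safe choices. It specifies at most two distinct partners and their distinct cells. Let $\Pi$ be the product of the corresponding rates, let $t_*$ be the last cell in which $i$ is live, and put $\Lambda=\Lambda_i(t_*+\delta)\le2M$. The ideal probability of the outcome is $\{1+o(1)\}\Pi e^{-\Lambda}$.

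For each other vertex $l\neq i$ of $\mathcal C$, let $t_l\le t_*$ be the last cell up to $t_*$ in which it is active. Put
$$u_l=\max(0,\ t_l+\delta-y_i-y_l)\in[0,W+1],\qquad B_l=\{c_{il}<y_i+y_l+u_l\}.$$
Let $E$ be the event that the costs to the specified partners lie in the specified cells. If $E$ occurs and no $B_l$ occurs, the altered algorithm produces the given outcome. Indeed, every other pair at $i$ is examined after cell $t_*$ or when its other end is inactive, and the safe pairs are selected.

Write $\nu_l=\kappa K_{ab}e^{u_l}$ for $l\in G_b$. Then $\max_l\nu_l\to0$ and $\sum_l\nu_l=\Lambda+o(1)$. For fixed $r$ and distinct $l_1,\dots,l_r$, Lemma 2 and (7) give
$$P(E\cap B_{l_1}\cap\dots\cap B_{l_r})=\{1+o(1)\}\,\Pi\,\nu_{l_1}\cdots\nu_{l_r}.$$
The error is relative because the coupling moves endpoints by $o(\delta)$, and the right side exceeds a fixed negative power of $N$. Bonferroni's inequalities, with $N\to\infty$ followed by $r\to\infty$, now give
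$$P\Big(E\setminus\bigcup_lB_l\Big)=\{1+o(1)\}\,\Pi e^{-\Lambda}.$$

These events are disjoint for different outcomes, and the ideal probabilities of the outcomes sum to $1-o(1)$. The real and ideal outcomes therefore have total variation distance $o(1)$. Both claims follow. ∎

Taking $\varphi=1$, and then $\varphi=1\{\Lambda_i(t)\le1/M\}$, we obtain
$$\begin{aligned}P(i\text{ is ever active with }\Lambda_i>M)&\le2/M+o(1),\\ \mathrm E\,\#\{\text{edges received by }i\text{ while }\Lambda_i\le1/M\}&\le2/M+o(1).\end{aligned}\tag{10}$$

By Lemma 2 and the Dvoretzky–Kiefer–Wolfowitz inequality, the empirical distribution function of the $y_i$ in each sample is uniformly within $o_p(1/\beta)$ of its normal approximation. Let $\Omega_0$ be the event that each unit interval contains at most $CN/\beta$ of the $y_i$. Then $P(\Omega_0)\to1$.

For $\mathcal F_t$-measurable weights, put
$$Z(\varphi)=\sum_t\sum_{i\text{ live}}\sum_{j\text{ active}}\varphi_{ij}(t)\{I_{ij}(t)-\lambda_{ij}(t)\},\qquad \omega_i(x)=e^{x-y_i}1\{e^{x-y_i}\le M\}.$$

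**Lemma 5.** *(a) If $|\varphi_{ij}(t)|\le1$, then $Z(\varphi)=o_p(N)$.*

*(b) If $\varphi^x$ depends measurably on $x$ and $|\varphi^x_{ij}(t)|\le\omega_i(x)$, then $\int_{-v\beta}^{v\beta}|Z(\varphi^x)|\,dx=o_p(N)$ for every fixed $v$.*

*Proof.* Call a pair short if $D_{ij}-R_i-R_j\le(W+1)\varepsilon$. Every selected edge between active vertices is short. Let $E_t$ count the short pairs of $\mathcal C$ whose cost lies in cell $t$.

By Lemma 2 and (7), a pair is short with probability $O(\kappa e^W)$. It is short and in a given cell with probability $O(\delta\kappa e^W)$, because the approximating density is increasing on $(-\infty,W+3]$. Two pairs with a common vertex are both short with probability $O(\kappa^2e^{2W})$, and disjoint pairs are independent. Therefore
$$\mathrm E\sum_tE_t^2\le C(\delta N^2+N)e^{2W}=o(N^2/\beta^4).$$
So $\max_tE_t\le N/\beta^2$ with probability tending to one.

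For (b), work on $\Omega_0$, which belongs to every $\mathcal F_t$. Constants may now depend on $M$ and $v$. Let $Z_t^x$ be the partial sum over cells before $t$. Since $\sum_i\omega_i(x)\le CN/\beta$, we have $\sum_t|\partial Z_t^x|\le CN/\beta$. Moreover,
$$Z(\varphi^x)^2=2\sum_tZ_t^x\,\partial Z_t^x+\sum_t(\partial Z^x_t)^2.$$

Integrate over $x\in[-v\beta,v\beta]$. For the first term, apply Lemma 4 with weights $1_{\Omega_0}\int Z_t^x\varphi_{ij}^x(t)\,dx$. They are bounded by $CN/\beta$ because $\int_{\mathbb R}\omega_i=M$. Summing over $i$ gives an expectation of $o(N^2/\beta)$.

With probability tending to one, $|\partial Z_t^x|\le CN/\beta^2$ for all $x$ and $t$. The second term thus also contributes $o(N^2/\beta)$ in expectation. The Cauchy–Schwarz inequality proves (b).

For (a), use the same expansion without the integral, with total variation at most $CN$. It gives $\mathrm EZ(\varphi)^2=o(N^2)$. ∎

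### 5.5 Proof of Theorem 1

It suffices to work along a subsequence on which $p_a$, $s_{aa}/\sqrt d$, $\mathrm{Var}(R_i)/d$, $\Delta_{ab}$, $\Delta_{ab}/\log\beta$ and $(\bar R_a-\bar R_b)/\sqrt d$ all converge in the extended real line.

**Step 1: reduction to one cluster.** By (5), the relation $\Delta_{ab}=O(\log\beta)$ is an equivalence relation. By Lemma 3, its classes are isolated.

Suppose that $a,b$ lie in one class and $K_{ab}\to0$. Let $\tilde Q_a$ be the part of $Q_a$ due to live vertices. By Lemma 4, the expected number of edges between live vertices of $G_a$ and $G_b$ is
$$o(N)+K_{ab}\,\mathrm E\sum_t\delta\kappa e^t\tilde Q_a\tilde Q_b\le o(N)+K_{ab}MN.$$
Here we used $2\tilde Q_a\tilde Q_b\le\tilde Q_a^2+\tilde Q_b^2$ and $\delta\kappa e^t\tilde Q_a^2\le\sum_{i\in G_a\text{ live}}\partial\Lambda_i$. By (10) and Lemma 3, letting $M\to\infty$ gives $S_{ab}=o_p(N)$. The same conclusion follows from Lemma 3 if $|\bar R_a-\bar R_b|/\sqrt d\to\infty$.

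Put $a,b$ in the same *cluster* when $\Delta_{ab}$ and $|\bar R_a-\bar R_b|/\sqrt d$ are both bounded. We have shown that clusters are isolated. For $a,b$ in different clusters, Lemma 1 gives
$$\int\pi_{ab}\le\min\Big\{K_{ab},\int\min(q_a,q_b)\Big\}\to0.$$
The theorem therefore holds for such pairs.

The restriction of $\pi$ to a cluster is a scaling of the restriction of $K$, with margins that differ from $q$ by $o(1)$ in $L^1$. By continuity, homogeneity and the bound $\pi_{ab}\le|q|$, its integrals can be computed from that cluster alone, up to $o(1)$.

Fix a cluster $\mathcal C$, number one of its samples $1$, and use Section 5.4 with this set. Subtract a constant from $w$ so that $\bar R_1=0$. For the rest of this proof, $q_a$ denotes the limit of $p_a$ times the limiting normal density of $R_i/(2s)$. This is also the limiting density of $y_i/\beta$.

Put $x_a(t)=\log A_a(t)$. The entries of $K$ are bounded below on $\mathcal C$, so
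$$|x_a-x_1|\le C,\qquad C^{-1}\partial x_1\le\partial x_a\le C\,\partial x_1.\tag{11}$$
Each $x_a$ starts from $-\infty$ and has steps at most $\delta$. For each $v$, it passes $v\beta$ with probability tending to one. Otherwise the positive fraction of vertices with $y_i>(v+1)\beta$ would receive all their edges while $\Lambda_i\le e^{-\beta}$, contrary to (10).

For two processes, write $F\approx G$ if, for every fixed $v$,
$$\sum_{t:\,|x_1(t)|\le v\beta}\min\{1,|F(t)-G(t)|\}\,\partial x_1(t)=o_p(\beta).$$
By (11), any $x_a$ can replace $x_1$ in this definition. In such relations, $q$ is evaluated at $x_1(t)/\beta$.

**Step 2: the supply of open vertices.** Define
$$g_a=\frac\beta{2N}A_aQ_a=\frac\beta{2N}\sum_{i\in G_a\text{ active}}\Lambda_i,\qquad h_a=\frac\beta{2N}\sum_{i\in G_a\text{ live}}\Lambda_i,$$
and let $\theta_M=\frac12\int_0^M(1+\ell)e^{-\ell}d\ell$, which tends to $1$ as $M\to\infty$. We claim that
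$$h_a\approx\theta_Mq_a,\qquad g_a\approx q_a.\tag{12}$$

For $|x|\le v\beta$, let $t(x)$ be the cell with $x_a(t)\le x<x_a(t+\delta)$. Take $i\in G_a$ with $\ell=e^{x-y_i}\le M$, and set
$$\psi_0(\Lambda)=(1+\ell-\Lambda)e^{\Lambda-\ell},\qquad\psi_1(\Lambda)=e^{\Lambda-\ell},\qquad\psi_2=0.$$
Then $\psi_m'=\psi_m-\psi_{m+1}$ for $m=0,1$.

By Lemmas 3 and 4, all but $o_p(N)$ vertices are active whenever they are open, have only active partners, and receive at most one edge in each live cell. For such a vertex, let $m=m(t)$ be its degree at the start of cell $t$. Telescoping $\psi_m(\Lambda_i(t))$ and using Taylor's formula gives
$$1\{i\text{ active in }t(x)\}=(1+\ell)e^{-\ell}+\sum_{\substack{t<t(x)\\ i\text{ live}}}(\psi_{m+1}-\psi_m)(\Lambda_i(t))\sum_{j\text{ active}}(I_{ij}-\lambda_{ij})+O(\delta).$$
The condition $t<t(x)$ means $x_a(t+\delta)\le x$, and is $\mathcal F_t$-measurable.

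Multiply by $\beta\omega_i(x)/(2N)$ and sum over $i\in G_a$. We examine the terms in $L^1[-v\beta,v\beta]$.

- By (8), the left side differs from $h_a(t(x))$ by $O(\delta\beta)$.
- By the approximation of the empirical law of the $y_i$, the first term on the right is $\theta_Mq_a(x/\beta)+o_p(1)$, uniformly in $x$.
- By Lemma 5(b), the second term has norm $o_p(\beta)$.
- Each exceptional vertex contributes $O(\beta/N)$, since $\int\omega_i=M$.

This proves the first relation in (12).

For the second, apply Lemma 4 to all $i\in G_a$ with $\varphi_j=1\{j\in G_a,\ \Lambda_j>M\}$. By (10), the expected number of edges counted is at most $4N/M+o(N)$. By (11), these partners account for a fraction at least $(g_a-h_a)/(C|g|)$ of $\partial A_a$. Hence
$$\mathrm E\sum_th_a\,\frac{g_a-h_a}{|g|}\,\partial x_a\le\frac{C\beta}M+o(\beta),$$
where $C$ does not depend on $M$. Cells without active vertices contribute zero.

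On $[-v,v]$ the functions $q_a$ are bounded below. Give cell $t$ the weight $\partial x_1(t)$. Outside cells of expected total weight $O(\beta/\sqrt M)+o(\beta)$, the last display and the first relation in (12) give, for every $a$,
$$0\le g_a-h_a\le C|g|/\sqrt M,\qquad |h_a-\theta_Mq_a|\le1/M.$$
For large $M$ these bounds imply $|g_a-q_a|\le C/\sqrt M$. Since $g$ does not depend on $M$, the second relation follows.

**Step 3: the algorithm scales the matrix.** Define
$$u_a=q_ae^{x_1-x_a},\qquad \tilde q_a=|q|\,\frac{u_a(Ku)_a}{u^\top Ku},\qquad V=\frac{|q|}2\log(u^\top Ku)-\sum_aq_a\log u_a.$$
While $|x_1|\le v\beta$, relation (11) keeps $u$ and $\tilde q$ in a compact subset of the positive orthant. In particular, $V$ is bounded.

The vector $Q$ is proportional to $(g_ae^{-x_a})_a$, and $\partial x_a=\{1+O(\delta)\}\,\delta\kappa e^t(KQ)_a/A_a$. So (12) gives
$$\frac{\partial x_a}{\partial x_1}\approx\frac{\tilde q_a/q_a}{\tilde q_1/q_1},\tag{13}$$
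where the left side is the ratio of the two increments. Both sides are bounded.

For fixed $q$, the derivative of $V$ in $\log u_a$ is $\tilde q_a-q_a$, and these derivatives sum to zero. In one cell, $q$ changes by $O(\partial x_1/\beta)$. Thus
$$\partial V=-\sum_a(\tilde q_a-q_a)\,\partial x_a+O\{(\delta+1/\beta)\,\partial x_1\}.$$
Insert (13) and sum over the cells with $|x_1|\le v\beta$. Since $V$ is bounded,
$$\sum_t\frac{q_1}{\tilde q_1}\sum_a\frac{(\tilde q_a-q_a)^2}{q_a}\,\partial x_1=o_p(\beta).$$
Hence $\tilde q_a\approx q_a$ for every $a$.

The matrix $|q|K_{ab}u_au_b/(u^\top Ku)$ is a scaling of $K$ with margins $\tilde q$. By uniqueness it equals $\pi(K,\tilde q)$. Continuity and (12) now give
$$P_{ab}:=\frac{K_{ab}Q_b}{(KQ)_a}\approx\frac{K_{ab}u_b}{(Ku)_a}\approx\frac{\pi_{ab}(K,q)}{q_a}.\tag{14}$$

**Step 4: counting the edges.** Fix $v<v'$. Count the ordered pairs $(i,j)$ with $i\in G_a$ live and $j\in G_b$ active that are selected in cells with $v\le x_a/\beta\le v'$. By Lemma 5(a), their number is
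$$\frac{2N}\beta\sum_{t:\,v\le x_a/\beta\le v'}h_aP_{ab}\frac{\partial A_a}{A_a}+o_p(N)=2N\theta_M\int_v^{v'}\pi_{ab}\{K,q(x)\}\,dx+o_p(N).$$
The equality uses (12), (14), and the boundedness of $h_a$ on $\Omega_0$.

By (10) and Lemma 3, all but an expected $O(N/M)+o(N)$ selected pairs have $i$ live, $j$ active, $|x_a-y_i|\le\log M$, and $c_{ij}=2y_i+O(W)$. For these pairs,
$$\frac{x_a}\beta=\frac{D_{ij}/2}{2s}+o(1).$$
Let $M\to\infty$. An edge within one sample has been counted twice, and an edge between two samples once. We obtain the asserted limit for the edges whose value of $(D_{ij}/2)/(2s)$ lies in $[v,v']$.

By Lemma 3, the fraction of edges of the cluster outside a large such interval is small. The counts are monotone in $r$ and their limits are continuous, so the convergence is uniform in $r$. ∎

### 5.6 Proof of Theorem 2

(a) Let $\eta_N$ be $1/N$ plus the largest error in Theorem 1. Choose $B\to\infty$ so slowly that $B\le\log N$ and $B^3\eta_N\to0$ in probability. Let $J_1,\dots,J_B$ be consecutive intervals with $\int_{J_j}|q|=1/B$.

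Summing Theorem 1 over all pairs shows that block $j$ differs by $O(BN\eta_N)$ edges from the set of edges with half-cost in $J_j$. Let $u$ be the scaling vector of $(K,q)$. Up to $o_p(1)$, the three quantities
$$\frac{S_{ab}}{2N},\qquad\frac1N\sum_j\sqrt{S^{(j)}_{aa}S^{(j)}_{bb}},\qquad\frac{\sum_j\sqrt{e_a^{(j)}e_b^{(j)}}}{2\sqrt{n_an_b}}$$
are therefore equal to
$$K_{ab}\int u_au_b,\qquad\sum_j\Big(\int_{J_j}u_a^2\int_{J_j}u_b^2\Big)^{1/2},\qquad\sum_j\Big(\int_{J_j}f_a\int_{J_j}f_b\Big)^{1/2}.\tag{15}$$

Pass to a subsequence as in Section 5.5. If $|\bar R_a-\bar R_b|/\sqrt d\to\infty$, split the line at the midpoint of the two means. The interval containing this point contributes $O(1/B)$ to the last sum. The intervals on either side contribute $o(1)$, by the Cauchy–Schwarz inequality. Thus both $\hat\rho_{ab}$ and $\rho_{ab}$ tend to zero.

Otherwise, center the radii at $\bar R_a$ and divide them by $\sqrt d$. By Lemma 1, the functions $u_a,u_b,f_a,f_b$ converge locally uniformly to positive continuous limits. The tail integrals are uniformly small, since $u_a^2\le q_a$. On compact sets, the mesh of the partition is $O(1/B)$.

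The two sums in (15) are then $\int u_au_b+o(1)$ and $\int\sqrt{f_af_b}+o(1)$, and the first integral is bounded away from zero. This proves (a).

(b) If samples $a$ and $b$ have the same law, their labels are exchangeable given the pooled data and the other labels. The $p$-value is therefore valid, and Bonferroni's inequality gives the familywise bound.

Under this permutation law, every block count has variance $O(N)$, because degrees are at most two. Put $\tilde p=n_a/(n_a+n_b)$, and let $T_j$ count the edges of block $j$ inside $G_a\cup G_b$. With probability tending to one, uniformly in $j$ and up to $O(N^{2/3})$, the permuted values of $S_{aa}^{(j)},S_{ab}^{(j)},S_{bb}^{(j)}$ are
$$\tilde p^2T_j,\qquad 2\tilde p(1-\tilde p)T_j,\qquad(1-\tilde p)^2T_j.$$
Similarly, the edge ends split in the proportions $\tilde p$ and $1-\tilde p$.

By Lemma 1 and Theorem 1, $\sum_jT_j\ge S_{aa}\ge Np_a^2/k-o_p(N)$. Hence the permuted $\hat\rho_{ab}$ tends to $1$. If $\limsup\rho_{ab}<1$, part (a) now shows that the $p$-value tends to zero in probability. ∎

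### 5.7 Proof of Theorem 3

(a) The variances of $f_a$ and $f_b$ are of order $d$. By (5), both stated conditions are therefore equivalent to $\Delta_{ab}+(\bar R_a-\bar R_b)^2/d\to\infty$. If this holds, Step 1 of Section 5.5 gives $S_{ab}=o_p(N)$. Otherwise $a$ and $b$ lie in one cluster along a subsequence, and the limit of $\int\pi_{ab}$ along it is positive.

(b) If all $\rho_{ab}\to1$, then all $K_{ab}\to1$ and all $\int|f_a-f_b|\to0$. Hence $\int\pi_{ab}-p_ap_b\to0$. Theorem 1 and (2) give $z_{ab}=o_p(\sqrt N)$.

For the remaining claims, pass to a subsequence as in Section 5.5 and consider one cluster. Let $\Sigma=\Sigma_1/s_{11}$, where sample $1$ belongs to the cluster, and take $s=s_{11}$. By (5),
$$s_{aa}-s_{bb}=\frac{\langle\Sigma_a-\Sigma_b,\Sigma_a+\Sigma_b\rangle_F}{s_{aa}+s_{bb}}=\langle\Sigma_a-\Sigma_b,\Sigma\rangle_F+o(s/\beta).$$
Then (3) and (4) give
$$\Delta_{ab}=\frac\beta{2s}\|\mu_a-\mu_b\|^2+\frac{\beta^2}{8s^2}\Big\{2\|\Sigma_a-\Sigma_b\|_F^2-\langle\Sigma_a-\Sigma_b,\Sigma\rangle_F^2\Big\}+o(1).$$
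Since $\|\Sigma\|_F=1$, the main term is a squared Hilbert distance. The Gaussian kernel is positive definite, so the limit of $K$ on the cluster is a Gram matrix of unit vectors.

Use the limiting $K$, $q$ and $u$ of the cluster, and let $p_{\mathcal C}$ be its total proportion. The Cauchy–Schwarz inequality gives $(Ku)_a^2\le u^\top Ku=|q|$. Applying it once more,
$$\int\pi_{aa}=\int\frac{q_a^2}{(Ku)_a^2}\ge\int\frac{q_a^2}{|q|}\ge\frac{p_a^2}{p_{\mathcal C}}\ge p_a^2.$$
Equality for every $a$ requires a single cluster, identical limiting densities and identical unit vectors. These conditions say that all $\rho_{ab}\to1$.

If $\limsup\min\rho_{ab}<1$, equality is excluded along every subsequence. Hence $\sum_aS_{aa}\ge N\sum_ap_a^2+cN$ with probability tending to one, for some $c>0$. The path has $N-1$ edges, so some between-sample count falls below its null mean by a positive multiple of $N$. By (2), its $z$-score is at most $-c'\sqrt N$. Applied along subsequences, this also proves the converse in the first assertion.

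Finally, the null critical value of the minimum $z$-score is bounded below, by Chebyshev's inequality and a union bound. The power therefore tends to one. ∎

## References

Arias-Castro, E. & Pelletier, B. (2016). On the consistency of the crossmatch test. *Journal of Statistical Planning and Inference* **171**, 184–190.

Bhattacharya, B. B. (2020). Asymptotic distribution and detection thresholds for two-sample tests based on geometric graphs. *Annals of Statistics* **48**, 2879–2903.

Biswas, M., Mukhopadhyay, M. & Ghosh, A. K. (2014). A distribution-free two-sample run test applicable to high-dimensional data. *Biometrika* **101**, 913–926.

Chen, H. (2026). Dimension changes the scale-signal channel in nearest-neighbor two-sample testing. arXiv:2610.41271.

Choo, E. & Siow, A. (2006). Who marries whom and why. *Journal of Political Economy* **114**, 175–201.

Dagsvik, J. K. (2000). Aggregation in matching markets. *International Economic Review* **41**, 27–57.

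Ghosh, A., Sherkar, V., Banerjee, B. & Ghosh, A. K. (2026). High-dimensional two-sample testing: from optimal transport to optimal derangements. arXiv:2610.38519.

Ghoshal, S., Dawn, T., Roy, A. & Ghosh, A. K. (2026). Change-point detection with the shortest Hamiltonian path: exact inference and optimal localisation in any dimension. arXiv:2612.23958.

Henze, N. & Penrose, M. D. (1999). On the multivariate runs test. *Annals of Statistics* **27**, 290–298.

Mantel, N. & Haenszel, W. (1959). Statistical aspects of the analysis of data from retrospective studies of disease. *Journal of the National Cancer Institute* **22**, 719–748.

Menzel, K. (2015). Large matching markets as two-sided demand systems. *Econometrica* **83**, 897–941.

Radovanović, M., Nanopoulos, A. & Ivanović, M. (2010). Hubs in space: popular nearest neighbors in high-dimensional data. *Journal of Machine Learning Research* **11**, 2487–2531.

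Schoenberg, I. J. (1938). Metric spaces and positive definite functions. *Transactions of the American Mathematical Society* **44**, 522–536.

Shi, X. (2021). Two edge-count tests and relevance analysis in k high-dimensional samples. arXiv:2107.00728.

Sinkhorn, R. (1964). A relationship between arbitrary positive matrices and doubly stochastic matrices. *Annals of Mathematical Statistics* **35**, 876–879.

Wormald, N. C. (1995). Differential equations for random processes and random graphs. *Annals of Applied Probability* **5**, 1217–1235.

Zaitsev, A. Yu. (1987). On the Gaussian approximation of convolutions under multidimensional analogues of S. N. Bernstein's inequality conditions. *Probability Theory and Related Fields* **74**, 535–566.
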